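# Capped PseuZO: Pseudo-Zeroth-Order Optimization Below the Hessian Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods train models from forward passes alone, and their dimension-free guarantees are usually governed by the trace of the Hessian. For $F(x)=\mathbb E_z\,g(h(x;z))$, Yue et al. bound the cost of finding an $\epsilon$-stationary point with PseuZO by $O(\tau\Delta\epsilon^{-2}+\tau\Delta\sigma^2\epsilon^{-4})$. Here $\tau=\alpha_1L$ bounds the trace, $\Delta$ is the initial gap and $\sigma^2$ is the gradient variance. We show that large positive eigenvalues need not be paid for in full. Let $\nu$ bound the negative curvature, and let $r\nu$ bound the *capped trace* $\sum_i\min\{|\lambda_i|,\nu\}$. Changing only the step sizes lowers the coefficient of $\epsilon^{-4}$ from $\tau$ to $r\nu$. This needs neither higher-order smoothness nor a matrix dominating all Hessians, and the gain $\tau/(r\nu)$ can be arbitrarily large. For convex losses, under separate conditions on the curvature and the Jacobian of the model, a second algorithm uses the model outputs to remove the trace from both terms. It needs $\widetilde O(r\nu\Delta\epsilon^{-2}+r\nu\Delta\sigma^2\epsilon^{-4})$ forward passes, and the largest curvature enters only through a logarithm.

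## 1 Introduction

Zeroth-order optimization replaces derivatives by function evaluations. Its classical complexity bounds are proportional to the dimension $d$ [2, 3]. Nevertheless, MeZO [4] fine-tunes language models with billions of parameters. A common explanation is that an isotropic random step is affected by the sum of the Hessian eigenvalues, which can be far below $d$ times the largest one [4, 5].

Yue, Yang, Xiao and Lin [1] study the composite problem
$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_z\,g(h(x;z)),\tag{1}$$
where a forward pass returns the vector $h(x;z)$ and the loss $g$ is known. When the Hessian has norm at most $L$ and trace at most $\tau=\alpha_1L$, their main theorem gives the complexity
$$O\!\left(\frac{\tau\Delta}{\epsilon^2}+\frac{\tau\Delta\sigma^2}{\epsilon^4}\right).\tag{2}$$

This bound has two weaknesses. It charges every eigenvalue in full, so a few stiff convex directions can dominate it. It also draws no benefit from seeing $h(x;z)$ instead of the scalar loss. We address both by truncating the eigenvalues at the level $\nu$ of the negative curvature. Our contributions are as follows.

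1. **A smaller leading term.** If the capped trace is at most $r\nu\le\tau$, the PseuZO update with a step-size cooldown needs
$$O\!\left(\frac{\tau\Delta}{\epsilon^2}+\frac{r\nu\Delta\sigma^2}{\epsilon^4}+\frac{r\sigma^2}{\epsilon^2}\log^2\frac{e\tau}{r\nu}\right)\tag{3}$$
forward passes. This never exceeds the order of (2). The guarantee is for the gradient of $F$ itself, and the stiff directions may change from point to point.

2. **Removal of the trace from both terms.** For convex losses and models satisfying Assumption 5, a Jacobian sketch gives the complexity $\widetilde O(r\nu\Delta\epsilon^{-2}+r\nu\Delta\sigma^2\epsilon^{-4})$. This bound does not involve $d$, even logarithmically.

## 2 Related work

**Dimension-free zeroth-order optimization.** Yue et al. [5] introduced spectral effective dimensions for ZO methods. MeZO [4] and DPZero [6] assume a low-trace matrix that dominates the Hessian. Akiyama [7] obtains $O(\tau\Delta\epsilon^{-2})$ with exact values under a pointwise trace-norm bound, and also treats additive value noise. Peng, Tang and Jia [8] obtain that rate under a bound on the positive trace, and prove it optimal for their class. Xia and Yuan [9] prove lower bounds of order $d\epsilon^{-4}$ for sampled objectives. The rates in [1, 7, 8] are all linear in the untruncated trace.

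**Weak convexity and small gradients.** With stochastic gradients, Allen-Zhu [10] replaced $L$ by the weak convexity constant in the $\epsilon^{-4}$ term, using recursive regularization (see also [11]). That route does not directly give a dimension-free ZO bound, since adding $\frac\nu2\|x\|^2$ adds $d\nu$ to the trace. We take the Moreau envelope potential from Davis and Drusvyatskiy [12]. Geometric step decay [13], comparison of suffix averages [14] and auxiliary iterate sequences [15] are also established tools. Our main technical step is a potential that combines them when only a pointwise capped trace controls the noise.

**Random subspace methods.** Sketched Gauss–Newton methods appear in [16, 17], with guarantees in terms of the smoothness of the full objective. Our second algorithm combines this idea with prox-linear steps [12] and increasing regularization [10]. Choosing the sketch size by a truncated spectrum comes from sketched ridge regression [18].

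## 3 Capped pseudo-zeroth-order framework

### 3.1 Pseudo-zeroth-order steps

Let $J(x;z)$ be the Jacobian of $h(\cdot;z)$, and let $\gamma(x;z)=J(x;z)^\top\nabla g(h(x;z))$ be the sample gradient. We count evaluations of $h$. Given a fresh sample $z_t$ and an independent $\xi_t\sim N(0,I)$, one step is
$$x_{t+1}=x_t-\eta_t\left\langle\nabla g(h(x_t;z_t)),\frac{h(x_t+\mu\xi_t;z_t)-h(x_t;z_t)}{\mu}\right\rangle\xi_t.\tag{4}$$
This is the Gaussian PseuZO update with zero momentum, a choice permitted by the theorem of [1].

### 3.2 PseuZO with a cooldown

For a symmetric matrix $H$, define the capped trace
$$\Lambda_\nu(H)=\sum_i\min\{|\lambda_i(H)|,\nu\}.$$
Algorithm 1 first uses a constant step that tolerates large fluctuations in the stiff directions. It then removes those fluctuations with a single cooldown. Both random indices can be drawn in advance, so no earlier iterate has to be stored.

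> **Algorithm 1: PseuZO with a cooldown**
>
> **Require:** initial point, radius $\mu$, level $\nu$, steps $\underline\eta\le\bar\eta$, integers $T,K$.
>
> 1. Draw $t$ uniformly from $\{0,\dots,T-1\}$. Take $t$ steps (4) of size $\bar\eta$.
> 2. Form a list of $K$ copies of $\underline\eta$. While its sum $\Sigma$ is below $1/(20\nu)$, insert $\min\{\bar\eta,\Sigma/K\}$ at the front.
> 3. Continue (4), using the step sizes in the list in order.
> 4. Draw $j\in\{1,\dots,K\}$ with probability proportional to $j$. Return the point from which the $j$-th of the last $K$ steps was taken.

### 3.3 Convergence of PseuZO with a cooldown

**Assumption 1.** $F$ is $C^2$ and $F(x_0)-\inf F\le\Delta$. For all $x$,
$$\|\nabla^2F(x)\|_{\rm op}\le L,\qquad \operatorname{tr}\nabla^2F(x)\le\tau:=\alpha_1L,\qquad \alpha_1\ge1.$$

**Assumption 2.** The loss $g$ is differentiable and $L_g$-Lipschitz, and each $J(\cdot;z)$ is $L_h$-Lipschitz. For some $\chi\ge0$ and all $x$,
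$$\mathbb E\gamma(x;z)=\nabla F(x),\qquad \mathbb E\|\gamma(x;z)\|^2\le\chi\|\nabla F(x)\|^2+\sigma^2.$$

The case $\chi=1$ is the bounded-variance setting of [1]. We describe the spectrum more finely by a pair $(\nu,r)$ such that, for all $x$,
$$r\ge1,\qquad \nu\ge\epsilon^2/\Delta,\qquad \nabla^2F(x)\succeq-\nu I,\qquad \Lambda_\nu(\nabla^2F(x))\le r\nu\le\tau.\tag{5}$$

If $\tau$ bounds the trace norm, as in [7], then every $\nu\in[\epsilon^2/\Delta,L]$ that bounds the negative curvature admits such an $r$. If this interval is empty, then already $\|\nabla F(x_0)\|^2\le2\epsilon^2$. If cancellation in the signed trace rules out (5), inequality (9) below still gives (2) with a constant step.

**Theorem 3 (Informal).** *Under Assumptions 1 and 2 and condition (5), Algorithm 1 finds an $\epsilon$-stationary point with*
$$O\!\left(\frac{\chi\tau\Delta}{\epsilon^2}+r\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big(\frac{\nu\Delta}{\epsilon^2}+\log^2\frac{e\tau}{r\nu}\Big)\right)\tag{6}$$
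*forward passes.*

Appendix A contains the formal statement and proof.

**Remark 4.** Since $r\log^2(e\tau/(r\nu))\le2\tau/\nu\le2\tau\Delta/\epsilon^2$, the case $\chi=1$ gives (3), and (3) is at most of order (2). Three cases illustrate the gain.

- *Few stiff directions.* Suppose each Hessian is a positive semidefinite matrix of rank at most $k$, plus a matrix of norm at most $\nu$ and trace norm at most $\tau_h$. Weyl's inequality gives $\Lambda_\nu\le k\nu+\tau_h$, however large the first matrix is.
- *Spectral decay.* Suppose the $i$-th singular value of the Hessian is at most $Li^{-a}$, with $a>1$. Then $\Lambda_\nu\le\frac a{a-1}L^{1/a}\nu^{1-1/a}$, and the leading term improves by $(L/\nu)^{1-1/a}$. If the negative curvature is at most $\epsilon^2/\Delta$, the rate becomes $\widetilde O(\epsilon^{-2-2/a})$.
- *Bounded second moment.* If $\chi=0$, the trace appears only inside the logarithm.

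### 3.4 Jacobian sketch-based PseuZO

For $\chi=1$, the trace remains in the first term of (6), because it limits the step size in (4). The model outputs let us take an implicit step instead. This requires more structure than [1] assumes.

**Assumption 5.** The sample $z$ takes at most $M$ values. The loss $g:\mathbb R^{d_{\rm out}}\to\mathbb R$ is convex with $\beta$-Lipschitz gradient, and each $h(\cdot;z)$ is $C^2$. There are $r\ge1$ and $\bar L\ge\nu\ge\epsilon^2/\Delta$ with the following properties.

- *Model curvature.* Some $R\succeq0$ with $\|R\|_{\rm op}\le\nu$ and $\operatorname{tr}R\le r\nu$ satisfies $-R\preceq\sum_ie_i\nabla^2h_i(x;z)\preceq R$ for all $x$, $z$ and $e\in\nabla g(\mathbb R^{d_{\rm out}})$.
- *Gauss–Newton curvature.* The matrices $G(x;z)=\beta J(x;z)^\top J(x;z)$ and $G(x)=\mathbb EG(x;z)$ all have $\Lambda_\nu\le r\nu$, and $\|G(x)\|_{\rm op}\le\bar L$.

The condition on $G(x;z)$ is automatic if $r\ge d_{\rm out}$. The algorithm does not need to know $R$.

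> **Algorithm 2: Jacobian sketch-based PseuZO**
>
> **Require:** $x_0$, regularization $\nu_0$, integers $T,k,B,\ell$, and a rule for the radius $\mu$.
>
> For $t=0,\dots,T-1$:
>
> 1. Draw $S\in\mathbb R^{d\times k}$ with independent $N(0,1/k)$ entries. Set $c_0=0\in\mathbb R^k$.
> 2. For $j=0,\dots,\ell-1$, put $y=x_t+Sc_j$ and draw $B$ fresh independent samples. For each sample $z$, form the matrix $Y_z$ with columns $(h(y+\mu S_i;z)-h(y;z))/\mu$, where $S_i$ is the $i$-th column of $S$. Set
> $$m_j(u)=\frac1B\sum_zg\big(h(y;z)+Y_z(u-c_j)\big),$$
> $$c_{j+1}=\arg\min_u\Big\{m_j(u)+\frac{\nu_0}2\|u\|^2+\frac{(2^j-1)\nu_0}2\|u-c_j\|^2\Big\}.$$
> 3. Set $x_{t+1}=x_t+Sc_\ell$.
>
> Return a uniformly random point among $x_1,\dots,x_T$.

Each subproblem is strongly convex, has $k$ variables, and needs no further forward passes.

**Theorem 6 (Informal).** *Under Assumptions 2 and 5, with initial gap at most $\Delta$, Algorithm 2 finds an $\epsilon$-stationary point with*
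$$O\!\left(\Big(r+\log\frac{2M\nu\Delta}{\epsilon^2}\Big)\frac{\nu\Delta}{\epsilon^2}\Big(1+\chi+\frac{\sigma^2}{\epsilon^2}\Big)\log^3\frac{2\bar L}{\nu}\right)\tag{7}$$
*forward passes.*

Appendix B contains the formal statement and proof.

**Remark 7.** For a deterministic objective with $\|R\|_{\rm op}\ge\epsilon^2/\Delta$, bound (7) becomes
$$\widetilde O\big((\operatorname{tr}R+d_{\rm out}\|R\|_{\rm op})\,\Delta\epsilon^{-2}\big).$$
Adding a large linear map to $h$ leaves this coefficient unchanged. In contrast, $\alpha_1L$ in general grows quadratically with the size of that map.

**Remark 8.** Known lower bounds have the order of the two terms containing $r\nu$.

- For a Hessian dominated by a matrix of norm $\nu$ and trace $r\nu$, randomized methods need $\Omega(r\nu\Delta\epsilon^{-2})$ exact values when $d\ge r\nu\Delta\epsilon^{-2}$ [8].
- For $\nu$-smooth objectives on $\mathbb R^r$ whose samples have mean-square Lipschitz constant at most $\sigma^2$, they need $\Omega(r\nu\Delta\sigma^2\epsilon^{-4})$ values. This holds when $C\epsilon^2\le\nu\Delta\le\sigma^2$ and $r\ge C\nu\Delta\epsilon^{-2}\log(2+\nu\Delta\sigma^2\epsilon^{-4})$ [9].

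Both results concern scalar values and are stated under weaker differentiability requirements than ours. Our proofs do not use them.

## 4 Conclusion

The leading term of the PseuZO bound can be reduced from the Hessian trace to a capped trace by changing only the step sizes. For convex losses and models satisfying Assumption 5, the model outputs extend this reduction to both terms, up to logarithms.

There is no gain when the negative curvature is comparable to $L$. Both algorithms need the bounds $\nu$ and $r$. Theorem 3 treats the Gaussian estimator and uses a smaller finite-difference radius than [1], which does not affect the query count in exact arithmetic. We do not prove that a scalar oracle cannot attain (7), and we have not tested the algorithms experimentally.

## References

[1] P. Yue, X. Yang, M. Xiao, Z. Lin. PseuZO: Pseudo-zeroth-order algorithm for training deep neural networks. NeurIPS, 2025.

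[2] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.

[3] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

[4] S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.

[5] P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. COLT, 2023.

[6] L. Zhang, B. Li, K. Thekumparampil, S. Oh, N. He. DPZero: Private fine-tuning of language models without backpropagation. ICML, 2024.

[7] S. Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.

[8] Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

[9] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

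[10] Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. NeurIPS, 2018.

[11] D. Foster et al. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.

[12] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.

[13] R. Ge, S. Kakade, R. Kidambi, P. Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. NeurIPS, 2019.

[14] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. ICML, 2013.

[15] H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 2017.

[16] C. Cartis, L. Roberts. Scalable subspace methods for derivative-free nonlinear least-squares optimization. *Math. Program.*, 2023.

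[17] C. Cartis, J. Fowkes, Z. Shao. A randomised subspace Gauss–Newton method for nonlinear least-squares. arXiv:2211.05727, 2022.

[18] H. Avron, K. Clarkson, D. Woodruff. Sharper bounds for regularized data fitting. APPROX/RANDOM, 2017.

[19] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[20] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

## A Formal statement and proof of Theorem 3

Throughout the appendices, $C$ denotes an absolute constant whose value may change. Running either algorithm with $\epsilon$ divided by a suitable constant removes $C$ from its guarantee.

**Theorem 9 (Formal version of Theorem 3).** *Suppose Assumptions 1 and 2 and condition (5) hold. Put $\bar\sigma^2=\sigma^2+\epsilon^2$ and $\ell=1+\ln(\tau/(r\nu))$, and choose*
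$$\bar\eta=\frac1{20(\chi\tau+r\nu\bar\sigma^2/\epsilon^2)},\qquad T=\Big\lceil\frac{\Delta}{\bar\eta\epsilon^2}\Big\rceil,\qquad K=\big\lceil44r\ell(\chi+\bar\sigma^2/\epsilon^2)\big\rceil,$$
$$\underline\eta=\frac r{20\tau K},\qquad 0<\mu\le\frac{\epsilon\sqrt{\nu\underline\eta}}{L_gL_h(d+3)^2}.$$
*Then Algorithm 1 returns $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le C\epsilon^2$, and its number of forward passes is bounded by (6).*

The idea is that the loss along a gradient flow of a convex function is a convex function of time. Steps 4 and 5 prove an approximate, integrated form of this property for the expected loss along (4), with errors proportional to $r$. Step 6 uses it to pass from the start of the cooldown to its end.

**Proof of Theorem 9.**

*Step 1: the schedule.* All steps lie in $[\underline\eta,\bar\eta]$, and
$$20\chi\tau\bar\eta\le1,\qquad \nu\bar\eta\le1/20.$$
The sum of the list starts at $r/(20\tau)\le1/(20\nu)$ and ends in $[1/(20\nu),1/(10\nu)]$. So at most $1/(10\nu\bar\eta)\le T$ inserted steps equal $\bar\eta$. Every other insertion multiplies the sum by $1+1/K$, so there are at most $2K\ell$ of those. The total cost is $O(T+K\ell)$. Since $r\ell^2\le2\tau\Delta/\epsilon^2$, this is bounded by (6).

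*Step 2: one-step inequalities.* Write $\gamma_t=\gamma(x_t;z_t)$ and decompose (4) as
$$x_{t+1}=x_t-\eta_t\nabla F(x_t)+w_t-\eta_tb_t,\qquad w_t=-\eta_t\big(\langle\gamma_t,\xi_t\rangle\xi_t-\nabla F(x_t)\big).$$
The finite-difference error satisfies $\|b_t\|\le\mu L_gL_h\|\xi_t\|^3/2$. Let $\mathbb E_t$ denote expectation given the past. Since $\mathbb E\|\xi_t\|^6\le(d+3)^3$,
$$\mathbb E_t\|b_t\|^2\le b^2:=\frac{\nu\underline\eta\,\epsilon^2}{d+3}.\tag{8}$$
The iterates have finite second moments by induction, so all expectations below are finite.

Call a $C^2$ function $\varphi$ *$\theta$-regular* if $\|\nabla^2\varphi\|_{\rm op}\le\theta$ and $\operatorname{tr}\nabla^2\varphi\le\theta$ everywhere. For such a function and any $y$ determined by the past, Lemma 10 below gives
$$\mathbb E_t\varphi(y+w_t)\le\varphi(y)+\tfrac52\theta\eta_t^2\,\mathbb E_t\|\gamma_t\|^2.\tag{G1}$$
If $\theta\ge\nu$, it also gives
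$$\mathbb E_t\varphi(x_{t+1})\le\varphi(x_t)-\eta_t\langle\nabla\varphi(x_t),\nabla F(x_t)\rangle+\tfrac{\eta_t}4\|\nabla\varphi(x_t)\|^2+5\theta\eta_t^2\big(\mathbb E_t\|\gamma_t\|^2+\epsilon^2\big).\tag{G2}$$

For $0<s\le s_*:=1/(2\nu)$, define the Moreau envelope
$$u_s(x)=\min_q\Big\{F(q)+\frac{\|q-x\|^2}{2s}\Big\}.$$
By Lemma 11 below, both $u_s$ and $-u_s$ are $(r/s)$-regular.

Put $f_t=\mathbb EF(x_t)$, $G_t=\mathbb E\|\nabla F(x_t)\|^2$ and $v_t=\chi G_t+\bar\sigma^2$. Then $v_t\ge\mathbb E\|\gamma_t\|^2+\epsilon^2$. Applying (G2) to the $\tau$-regular function $F$ gives
$$f_{t+1}\le f_t-\tfrac12\eta_tG_t+5\tau\eta_t^2\bar\sigma^2.\tag{9}$$
Multiplying by $2\chi$ and summing, we obtain for $k<k'$
$$\sum_{t=k}^{k'-1}\eta_tv_t\le2\chi(f_k-f_{k'})+\tfrac32\bar\sigma^2\sum_{t=k}^{k'-1}\eta_t.\tag{10}$$

*Step 3: the constant phase.* For the analysis, run this phase for all $T$ steps. Let $u=u_{s_*}$, and let $p$ attain $u(x)$, so that $\nabla u(x)=2\nu(x-p)$. Since $\nabla^2F\succeq-\nu I$,
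$$\langle\nabla u(x),\nabla F(x)\rangle\ge2\nu\big(F(x)-F(p)-\tfrac\nu2\|x-p\|^2\big)=2\nu(F-u)(x)+\tfrac14\|\nabla u(x)\|^2.$$
Thus (G2), with $\theta=2r\nu$, yields
$$\mathbb Eu(x_{t+1})\le\mathbb Eu(x_t)-2\nu\bar\eta\,\mathbb E(F-u)(x_t)+10r\nu\bar\eta^2v_t.$$

Let $D=T^{-1}\sum_{t<T}\mathbb E(F-u)(x_t)\ge0$. Sum the last inequality and use $\inf F\le u\le F$, (10) and $20r\nu\chi\bar\eta\le1$. This gives
$$2\nu\bar\eta TD\le2\Delta+15r\nu\bar\eta^2\bar\sigma^2T,$$
and hence
$$\nu D\le2\epsilon^2.\tag{11}$$

*Step 4: a potential for the cooldown.* Re-index the cooldown iterates as $x_0,\dots,x_n$. Then $\mathbb E(F-u_{s_*})(x_0)=D$. Subtract a constant from $F$ so that $f_n=0$.

Define deterministic weights backward from $\kappa_n=1$ and $A_n=0$:
$$\kappa_t'=(1+\nu\eta_t)\kappa_{t+1},\qquad \kappa_t=(1+\nu\eta_t)\kappa_t',\qquad a_t=\kappa_t'\eta_t,\qquad A_t=A_{t+1}+a_t.$$
We have $\kappa_0\le e^{1/5}<5/4$ and $\kappa_t-\kappa_{t+1}\le2\nu a_t$. Therefore
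$$\eta_t\le a_t\le\tfrac54\eta_t,\qquad \kappa_t\le1+2\nu A_t,\qquad \frac1{20\nu}\le A_0\le\frac1{8\nu}.\tag{12}$$

Fix $k\le n-K$. Introduce a sequence that receives only the noise:
$$Z_k=x_k,\qquad Z_{t+1}=Z_t+w_t.$$
Define
$$V(A,\kappa;x,Z)=\min_q\Big\{AF(q)+\frac\kappa2\|x-q\|^2+\frac12\|Z-q\|^2\Big\},\qquad V_t=V(A_t,\kappa_t;x_t,Z_t).$$
Completing the square gives
$$V(A,\kappa;x,Z)=A\,u_{A/(\kappa+1)}\Big(\frac{\kappa x+Z}{\kappa+1}\Big)+\frac{\kappa\|x-Z\|^2}{2(\kappa+1)},$$
where the first term is zero if $A=0$. Translating $x$ and $Z$ together leaves the second term unchanged. Hence, for $0\le A\le A_0$ and $1\le\kappa\le2$, the map $w\mapsto V(A,\kappa;x+w,Z+w)$ is $3r$-regular. This is why the quadratic terms introduce no factor of $d$.

Let $y_t=x_t-\eta_t\nabla F(x_t)$. We treat the finite-difference error, the noise and the gradient step in turn. First, Young's inequality gives, for every $q$,
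$$\kappa_{t+1}\|x_{t+1}-q\|^2\le\kappa_t'\|y_t+w_t-q\|^2+\kappa_t'\eta_t\|b_t\|^2/\nu.$$
Next, (8) and (G1) give
$$\mathbb E_tV_{t+1}\le V(A_{t+1},\kappa_t';y_t,Z_t)+\tfrac{15}2r\eta_t^2\,\mathbb E_t\|\gamma_t\|^2+\eta_t^2\epsilon^2.$$
Finally, weak convexity gives, for every $q$,
$$\tfrac12\|y_t-q\|^2\le\tfrac{1+\nu\eta_t}2\|x_t-q\|^2+\eta_t\big(F(q)-F(x_t)\big)+\tfrac12\eta_t^2\|\nabla F(x_t)\|^2.$$
It follows that
$$V(A_{t+1},\kappa_t';y_t,Z_t)\le V_t-a_tF(x_t)+\eta_t^2\|\nabla F(x_t)\|^2.$$

Since $\|\nabla F(x_t)\|^2\le\mathbb E_t\|\gamma_t\|^2$, these estimates combine to
$$\mathbb EV_{t+1}\le\mathbb EV_t-a_tf_t+9r\eta_t^2v_t.$$
Set $\Phi_k=\sum_{t=k}^{n-1}a_tf_t$ and $W_k=\sum_{t=k}^{n-1}\eta_t^2v_t$. As $V_n=\|x_n-Z_n\|^2/4$, summation gives
$$\Phi_k+\tfrac14\mathbb E\|x_n-Z_n\|^2\le\mathbb EV_k+9rW_k.\tag{13}$$

For any deterministic $s\in(0,s_*]$, the definition of $u_s$ gives
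$$\tfrac14\|x_n-Z_n\|^2\ge\tfrac s2\big(u_s(Z_n)-F(x_n)\big).$$
Applying (G1) to $-su_s$ along the sequence $Z_t$ gives
$$s\,\mathbb Eu_s(Z_n)\ge s\,\mathbb Eu_s(x_k)-\tfrac52rW_k.$$
Insert both in (13) and use $f_n=0$:
$$\Phi_k\le\mathbb E\big[V_k-\tfrac s2u_s(x_k)\big]+11rW_k.$$

The schedule satisfies $\eta_t\le A_k/K$ for all $t\ge k$. So (10) gives $W_k\le(A_k/K)(2\chi f_k+\frac32\bar\sigma^2A_k)$. Put
$$\omega=44r\chi/K\le1/\ell,\qquad \delta=17r\bar\sigma^2/K\le\epsilon^2/\ell.$$
We have shown that, for all $k\le n-K$ and $s\in(0,s_*]$,
$$\Phi_k\le\mathbb E\big[V(A_k,\kappa_k;x_k,x_k)-\tfrac s2u_s(x_k)\big]+\tfrac\omega2A_kf_k+\delta A_k^2.\tag{14}$$

*Step 5: two choices of $s$.* Put $P_k=\Phi_k/A_k^2$.

First take $k=0$ and $s=(2+\omega)A_0$, which is at most $s_*$ by (12). The choice $q=x_0$ bounds $V$ by $A_0F(x_0)$. Also $\mathbb Eu_s(x_0)\ge\mathbb Eu_{s_*}(x_0)=f_0-D$. All multiples of $f_0$ in (14) cancel, and (11) and (12) give
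$$P_0\le\frac{3D}{2A_0}+\delta\le61\epsilon^2.\tag{15}$$

Now take any $k\le n-K$. Set $\lambda=1/(2+2\nu A_k)$ and $s=2\lambda A_k\le s_*$. Let $p$ attain $u_s(x_k)$, and choose $q=(1-\lambda)x_k+\lambda p$. By (12),
$$\nu A_k\lambda(1-\lambda)+(\kappa_k+1)\lambda^2\le(\nu A_k+1)\lambda=\tfrac12.$$
Weak convexity therefore yields
$$V(A_k,\kappa_k;x_k,x_k)\le(1-\lambda)A_kF(x_k)+\lambda A_kF(p)+\tfrac14\|p-x_k\|^2.$$
The last two terms equal $\frac s2u_s(x_k)$. Hence (14) becomes
$$\Phi_k\le\tfrac12\pi_kA_kf_k+\delta A_k^2,\qquad \pi_k:=2(1-\lambda)+\omega\in[1,\,1+\nu A_k+\omega].\tag{16}$$

*Step 6: propagation through the cooldown.* For $k<n-K$, let $\varrho_k=a_k/A_k\le5/(4K)\le1/4$. Inequality (16) says that $f_k\ge2A_k(P_k-\delta)/\pi_k$. Since $\Phi_{k+1}=\Phi_k-a_kf_k$ and $A_{k+1}=(1-\varrho_k)A_k$,
$$(1-\varrho_k)^2P_{k+1}\le(1-2\varrho_k/\pi_k)P_k+2\varrho_k\delta.$$
We have $(1-\varrho_k)^2\ge1/2$ and
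$$0\le1-2\varrho_k/\pi_k\le(1-\varrho_k)^2+2\varrho_k(\pi_k-1).$$
Writing $P^+=\max\{P,0\}$, we obtain
$$P_{k+1}^+\le\big(1+4\varrho_k(\nu A_k+\omega)\big)P_k^++4\varrho_k\delta.$$

Because $A_{n-K}\ge r/(20\tau)$,
$$\sum_k\varrho_k\le\ln\frac{A_0}{A_{n-K}}\le\ell,\qquad \sum_k\varrho_k\nu A_k\le\nu A_0\le\frac18.$$
With (15), this gives $P_{n-K}^+\le65e^{9/2}\epsilon^2$.

*Step 7: the output.* The last $K$ steps equal $\underline\eta$, and $10\tau\underline\eta\bar\sigma^2\le\epsilon^2$. So (9) gives
$$f_t\ge\frac{\underline\eta}2\sum_{i=t}^{n-1}(G_i-\epsilon^2)\qquad(t\ge n-K).$$
Multiply by $a_t\in[\underline\eta,\frac54\underline\eta]$ and sum:
$$\Phi_{n-K}\ge\frac{\underline\eta^2}2\sum_{j=1}^Kj\big(G_{n-K+j-1}-\tfrac54\epsilon^2\big)=\frac{\underline\eta^2K(K+1)}4\big(\mathbb E\|\nabla F(\hat x)\|^2-\tfrac54\epsilon^2\big).$$
Since $A_{n-K}\le\frac54K\underline\eta$, we conclude that
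$$\mathbb E\|\nabla F(\hat x)\|^2\le\tfrac54\epsilon^2+\tfrac{25}4P_{n-K}^+\le C\epsilon^2.\qquad\square$$

Two lemmas remain. In a Taylor expansion of (4), the Hessian is evaluated at a point that depends on $\xi_t$, a difficulty also addressed in [7, 8]. We handle it with the classical heat-equation identity.

**Lemma 10.** *Inequalities (G1) and (G2) hold.*

**Proof.** Drop the index $t$, condition on the past, and put $\Gamma=\mathbb E\|\gamma\|^2$. Given $\gamma$, write $\xi=a\gamma/\|\gamma\|+\xi_\perp$, using any unit vector if $\gamma=0$. Here $a\sim N(0,1)$, and $\xi_\perp$ is an independent standard Gaussian on the orthogonal hyperplane. Then
$$w=-\eta\big(a^2\gamma-\nabla F(x)\big)-\eta a\|\gamma\|\xi_\perp.$$

The trace of $\nabla^2\varphi$ on that hyperplane is at most $2\theta$. Gaussian integration by parts thus gives $\frac{d}{dv}\mathbb E\varphi(y'+\sqrt v\,\xi_\perp)\le\theta$ for every fixed $y'$. Applying this conditionally on $(\gamma,a)$,
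$$\mathbb E\varphi(y+w)\le\mathbb E\varphi\big(y-\eta(a^2\gamma-\nabla F(x))\big)+\theta\eta^2\Gamma.$$
The vector $a^2\gamma-\nabla F(x)$ has mean zero and second moment at most $3\Gamma$. By smoothness, the first term on the right is at most $\varphi(y)+\frac32\theta\eta^2\Gamma$. This proves (G1).

For (G2), let $x'=x-\eta\langle\gamma,\xi\rangle\xi$. Smoothness and (G1), applied at $y=x-\eta\nabla F(x)$, give
$$\mathbb E\varphi(x')\le\varphi(x)-\eta\langle\nabla\varphi(x),\nabla F(x)\rangle+3\theta\eta^2\Gamma.$$
We have $\mathbb E\|x'-x\|^2=(d+2)\eta^2\Gamma$. Smoothness and Cauchy–Schwarz give
$$\begin{aligned}\mathbb E[\varphi(x'-\eta b_t)-\varphi(x')]&\le\eta b\|\nabla\varphi(x)\|+\theta\eta^2\big(b\sqrt{(d+2)\Gamma}+\tfrac12b^2\big)\\&\le\tfrac\eta4\|\nabla\varphi(x)\|^2+\eta b^2+\tfrac12\theta\eta^2\big(\Gamma+(d+3)b^2\big).\end{aligned}$$
By (8), $b^2\le\theta\eta\epsilon^2$ and $(d+3)b^2\le\epsilon^2$. Adding the two estimates proves (G2). $\square$

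**Lemma 11.** *For $0<s\le1/(2\nu)$, the envelope $u_s$ is $C^2$, and its Hessian has trace norm at most $r/s$ everywhere.*

**Proof.** The map $q\mapsto q+s\nabla F(q)$ is the gradient of a strongly convex $C^2$ function. It therefore has a $C^1$ inverse $p(x)$, which is the minimizer defining $u_s(x)$. Differentiating $\nabla u_s(x)=(x-p(x))/s$ gives
$$\nabla^2u_s(x)=H(I+sH)^{-1},\qquad H=\nabla^2F(p(x)).$$
An eigenvalue $\lambda\ge0$ of $H$ contributes at most $\min\{\lambda,1/s\}$ to the trace norm. An eigenvalue $\lambda\in[-\nu,0)$ contributes at most $2|\lambda|$. In both cases the contribution is at most $\min\{|\lambda|,\nu\}/(s\nu)$. Summing and using (5) proves the claim. $\square$

## B Formal statement and proof of Theorem 6

**Theorem 12 (Formal version of Theorem 6).** *There is an absolute constant $C_1\ge32$ with the following property. Suppose Assumptions 2 and 5 hold and $F(x_0)-\inf F\le\Delta$. Choose*
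$$\nu_0=C_1\nu,\qquad \ell=1+\lceil\log_2(\bar L/\nu)\rceil,\qquad T=\lceil\nu\Delta/\epsilon^2\rceil,$$
$$k=\lceil16(r+1)+32\ln(700MT)\rceil,\qquad B=\lceil C_1\ell^2(1+\chi+\sigma^2/\epsilon^2)\rceil,$$
$$0<\mu\le\frac{\epsilon}{C_12^\ell\,\ell\,L_gL_h\|S\|_F^2}.$$
*Then Algorithm 2 uses $T\ell B(k+1)$ forward passes, which is bounded by (7). With probability at least $0.9$, its output satisfies $\|\nabla F(\hat x)\|\le C\epsilon$.*

**Proof of Theorem 12.**

*Step 1: properties of a sketch.* Fix an outer iterate $x$. For $u\in\mathbb R^k$, put
$$\phi_z(u)=g(h(x+Su;z)),\qquad \phi(u)=F(x+Su),$$
$$\Xi(u)=\|\nabla\phi(u)\|^2+\nu^2\|u\|^2+\nu\big(\phi(0)-\phi(u)\big)^+.$$
By Lemma 14 below, with probability at least $1-7Me^{-k/32}$ the sketch is *good*. This means that the following hold for all $u$, $u'$ and $z$.

- **(a)** $\phi_z+\frac{3\nu}2\|\cdot\|^2$ is convex, and
$$\big|\phi_z(u')-g\big(h(x+Su;z)+J(x+Su;z)S(u'-u)\big)\big|\le\tfrac{3\nu}2\|u'-u\|^2.$$
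- **(b)** $\|\nabla F(x+Su)\|^2\le C\,\Xi(u)$.
- **(c)** $\mathbb E_z\|\nabla\phi_z(u)\|^2\le C\big((1+\chi)\Xi(u)+\sigma^2\big)$.
- **(d)** $\|\nabla\phi(u)-\nabla\phi(u')\|\le C\big(\bar L\|u-u'\|+\nu\|u\|\big)$.

These bounds are uniform in $u$, so they apply to points that depend on $S$. Condition on a good sketch. Until $C_1$ is fixed in Step 3, all constants $C$ are independent of $C_1\ge32$.

The function $\psi=\phi+\frac{\nu_0}2\|\cdot\|^2$ is $(\nu_0/2)$-strongly convex. Let $p_1$ be its minimizer, and put $D=\psi(0)-\psi(p_1)$. Then
$$\|p_1\|^2\le\frac{4D}{\nu_0},\qquad \|u-p_1\|\le\frac{2\|\nabla\psi(u)\|}{\nu_0},\qquad \phi(0)-\phi(u)\le D+\frac{\nu_0}2\|u\|^2.$$
Consequently,
$$\nu_0^2\|u\|^2\le8\nu_0D+8\|\nabla\psi(u)\|^2,\qquad \Xi(u)\le C\big(\|\nabla\psi(u)\|^2+\nu_0D\big).\tag{17}$$

*Step 2: one inner step.* Put $\nu_j=2^j\nu_0$. Let $\Omega_j$ be the quadratic regularizer in the $j$-th subproblem, so that $\nabla^2\Omega_j=\nu_jI$. Let $p_{j+1}$ minimize $\phi+\Omega_j$. For $j=0$, this agrees with the definition of $p_1$.

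Let $\hat\phi$ be the average of $\phi_z$ over the $j$-th batch, and put
$$n_j=\nabla\hat\phi(p_{j+1})-\nabla\phi(p_{j+1}).$$
The finite differences satisfy $L_g\|Y_z-J(y;z)S\|_{\rm op}\le b:=\mu L_gL_h\|S\|_F^2/2$. By (a) and Young's inequality,
$$|m_j(u)-\hat\phi(u)|\le2\nu\|u-c_j\|^2+\iota,\qquad \iota:=b^2/(2\nu).\tag{18}$$
The choice of $\mu$ ensures $\nu_j\iota\le\epsilon^2/\ell^2$.

Write $E=\|c_{j+1}-p_{j+1}\|$. Strong convexity of the subproblem gives
$$(m_j+\Omega_j)(c_{j+1})+\tfrac{\nu_j}2E^2\le(m_j+\Omega_j)(p_{j+1}).$$
The function $\hat\phi+\Omega_j$ is convex and has gradient $n_j$ at $p_{j+1}$. Using this, (18) at both points, and $\|c_{j+1}-c_j\|^2\le2E^2+2\|p_{j+1}-c_j\|^2$, we get
$$\tfrac{\nu_j}2E^2\le\|n_j\|E+4\nu E^2+6\nu\|p_{j+1}-c_j\|^2+2\iota.$$
Since $\nu_j\ge32\nu$, this implies
$$\nu_j^2E^2\le8\|n_j\|^2+24\nu\nu_j\|p_{j+1}-c_j\|^2+8\epsilon^2/\ell^2.\tag{19}$$

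Define
$$\Gamma_j^2=\mathbb E\|\nabla\psi(p_j)\|^2,\qquad \mathcal E_j^2=\nu_{j-1}^2\,\mathbb E\|c_j-p_j\|^2,\qquad U^2=\nu D+\epsilon^2.$$
Note that $\Gamma_1=0$. The point $p_{j+1}$ is determined before the $j$-th batch is drawn. So (c), (17) and the choice of $B$ give
$$\mathbb E\|n_j\|^2\le C(\Gamma_{j+1}^2+U^2)/\ell^2.$$

For $j=0$, the middle term of (19) is at most $96\nu D$. For $j\ge1$, optimality of $p_{j+1}$ gives
$$\|p_{j+1}-c_j\|=\frac{\|\nabla\psi(p_{j+1})\|}{\nu_j-\nu_0}\le\frac{2\|\nabla\psi(p_{j+1})\|}{\nu_j},$$
so that term is at most $3\cdot2^{-j}\|\nabla\psi(p_{j+1})\|^2$. Therefore
$$\mathcal E_1\le CU,\qquad \mathcal E_j\le C\big(2^{-j/2}+\ell^{-1}\big)\Gamma_j+CU/\ell\quad(2\le j\le\ell).\tag{20}$$

*Step 3: the inner loop.* For convex $\psi$ and $w>0$, the map $c\mapsto\nabla\psi(\operatorname{prox}_{\psi/w}(c))$ is the gradient of a Moreau envelope. It is $w$-Lipschitz, and its norm at $c$ is at most $\|\nabla\psi(c)\|$. Take $w=\nu_j-\nu_0\le2\nu_{j-1}$ and compare its values at $c_j$ and $p_j$. Minkowski's inequality gives
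$$\Gamma_{j+1}\le\Gamma_j+2\mathcal E_j\qquad(1\le j<\ell).$$
The sum $\sum_{j\le\ell}(2^{-j/2}+\ell^{-1})$ is at most $4$. Iterating with (20) thus yields $\Gamma_\ell+\mathcal E_\ell\le CU$.

By (d),
$$\|\nabla\psi(c_\ell)\|\le\|\nabla\psi(p_\ell)\|+(C\bar L+\nu_0)\|c_\ell-p_\ell\|+C\nu\|p_\ell\|.$$
We have $\nu_{\ell-1}\ge\max\{\bar L,\nu_0\}$, and (17) gives $\nu^2\|p_\ell\|^2\le8\nu D+8\|\nabla\psi(p_\ell)\|^2$. Hence
$$\mathbb E\|\nabla\psi(c_\ell)\|^2\le C_2(\nu D+\epsilon^2),$$
where the absolute constant $C_2$ does not depend on $C_1$.

Now fix $C_1=\max\{32,2C_2\}$, and write $x^+=x+Sc_\ell$. Strong convexity gives
$$F(x^+)\le\psi(c_\ell)\le F(x)-D+\|\nabla\psi(c_\ell)\|^2/\nu_0.$$
Taking expectations, and using (b) and (17) for the gradient, we obtain
$$\mathbb EF(x^+)\le F(x)-\frac D2+\frac{\epsilon^2}{2\nu},\qquad \mathbb E\|\nabla F(x^+)\|^2\le C(\nu D+\epsilon^2).\tag{21}$$

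*Step 4: the outer loop.* Let $D_t$ be the value of $D$ in round $t$. Let $I_t$ indicate that the sketches in rounds $0,\dots,t$ are all good, with $I_{-1}=1$. Since $I_t\le I_{t-1}$, (21) gives
$$\mathbb E\big[I_t(F(x_{t+1})-\inf F)\big]\le\mathbb E\big[I_{t-1}(F(x_t)-\inf F)\big]-\tfrac12\mathbb E[I_tD_t]+\frac{\epsilon^2}{2\nu}.$$
Summing gives
$$\frac1T\sum_{t<T}\nu\,\mathbb E[I_tD_t]\le\frac{2\nu\Delta}T+\epsilon^2\le3\epsilon^2.$$
The second part of (21) now yields $\mathbb E[I_{T-1}\|\nabla F(\hat x)\|^2]\le C\epsilon^2$. Also $\Pr(I_{T-1}=0)\le7MTe^{-k/32}\le0.01$. Markov's inequality completes the proof. $\square$

It remains to verify the properties of the sketch. We use two standard facts about Gaussian matrices, valid for every $t>0$.

- For $m\le k$, the singular values of a $k\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt k$, except with probability at most $2e^{-t^2/2}$ [19, Theorem II.13].
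- For $Q\succeq0$ and a $d\times k$ standard Gaussian matrix $X$, we have $\|Q^{1/2}X\|_{\rm op}\le\sqrt{\operatorname{tr}Q}+\|Q\|_{\rm op}^{1/2}(\sqrt k+t)$, except with probability at most $e^{-t^2/2}$ [20, Propositions 10.1 and 10.3].

Take $t=\sqrt k/4$ and recall that $k\ge16(r+1)$. If $\|Q\|_{\rm op}\le\nu$ and $\operatorname{tr}Q\le r\nu$, the second fact gives
$$\Pr\big(\|Q^{1/2}S\|_{\rm op}>\tfrac32\sqrt\nu\big)\le e^{-k/32}.\tag{22}$$

**Lemma 13.** *Fix $v_0\in\mathbb R^d$ and $Q\succeq0$ with $\Lambda_\nu(Q)\le r\nu$. With probability at least $1-3e^{-k/32}$, every vector $v=cv_0+Q^{1/2}a$, with $c\in\mathbb R$ and $a\in\mathbb R^d$, satisfies*
$$\|v\|\le2\|S^\top v\|+4\sqrt\nu\|a\|,\qquad \|S^\top v\|\le2\|v\|+4\sqrt\nu\|a\|.$$

**Proof.** Let $\mathcal U$ be spanned by $v_0$ and the eigenvectors of $Q$ with eigenvalue above $\nu$. Then $\dim\mathcal U\le r+1$. By the first fact, except with probability at most $2e^{-k/32}$,
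$$\tfrac12\|v_1\|\le\|S^\top v_1\|\le\tfrac32\|v_1\|\qquad\text{for all }v_1\in\mathcal U.$$
Let $Q_-$ be the part of $Q$ with eigenvalues at most $\nu$, and apply (22) to it. We can write $v=v_1+v_2$ with $v_1\in\mathcal U$ and $v_2=Q_-^{1/2}a$. Then $\|v_2\|\le\sqrt\nu\|a\|$ and $\|S^\top v_2\|\le\frac32\sqrt\nu\|a\|$. Both claims follow from the triangle inequality. $\square$

**Lemma 14.** *For each fixed $x$, properties (a)–(d) hold with probability at least $1-7Me^{-k/32}$.*

**Proof.** Apply (22) to $R$. Apply Lemma 13 to the pair $(\nabla F(x),G(x))$ and to each pair $(\gamma(x;z),G(x;z))$. The total failure probability is at most $(3M+4)e^{-k/32}$. We work on the complementary event, where in particular $S^\top RS\preceq3\nu I$.

*Property (a).* For every $e$ in the range of $\nabla g$, Taylor's formula gives
$$\big|\big\langle e,\ h(x+Su';z)-h(x+Su;z)-J(x+Su;z)S(u'-u)\big\rangle\big|\le\tfrac{3\nu}2\|u'-u\|^2.$$
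The mean value theorem for $g$ now proves the inequality in (a).

Put
$$e_z(u)=\nabla g(h(x+Su;z)),\qquad \zeta_z(u,u')=\frac{\|e_z(u)-e_z(u')\|}{\sqrt\beta},\qquad \zeta^2=\mathbb E_z\zeta_z^2.$$
A convex $\beta$-smooth function satisfies
$$g(o')\ge g(o)+\langle\nabla g(o),o'-o\rangle+\frac{\|\nabla g(o')-\nabla g(o)\|^2}{2\beta}.$$
Together with the Taylor estimate, this gives
$$\phi_z(u')\ge\phi_z(u)+\langle\nabla\phi_z(u),u'-u\rangle-\tfrac{3\nu}2\|u'-u\|^2+\tfrac12\zeta_z(u,u')^2.\tag{23}$$
This proves the convexity claim in (a). Taking $u'=0$ and averaging over $z$ also gives
$$\nu\,\zeta(u,0)^2\le C\,\Xi(u).\tag{24}$$

*Properties (b) and (c).* Decompose
$$\gamma(x+Su;z)=\gamma(x;z)+J(x;z)^\top\big(e_z(u)-e_z(0)\big)+q_z(u),\tag{25}$$
where $q_z(u)=(J(x+Su;z)-J(x;z))^\top e_z(u)$. Integrating along the segment from $x$ to $x+Su$ shows that $q_z(u)=HSu$ for a symmetric $H$ with $-R\preceq H\preceq R$. Such a matrix equals $R^{1/2}H'R^{1/2}$ with $\|H'\|_{\rm op}\le1$. Hence
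$$\|q_z(u)\|\le3\nu\|u\|,\qquad \|S^\top q_z(u)\|\le3\nu\|u\|.$$

For every $v\in\mathbb R^d$, Cauchy–Schwarz gives
$$\big|\big\langle v,\ \mathbb E_zJ(x;z)^\top(e_z(u)-e_z(u'))\big\rangle\big|\le\|G(x)^{1/2}v\|\,\zeta(u,u').$$
Therefore
$$\mathbb E_zJ(x;z)^\top\big(e_z(u)-e_z(u')\big)=G(x)^{1/2}a\quad\text{for some }\|a\|\le\zeta(u,u').\tag{26}$$
The same representation holds for each single $z$, with $G(x;z)$ and $\zeta_z$.

Apply Lemma 13 to the first two terms of (25), first after averaging and then for each $z$. This gives
$$\|\nabla F(x+Su)\|\le2\|\nabla\phi(u)\|+4\sqrt\nu\,\zeta(u,0)+9\nu\|u\|,$$
$$\|\nabla\phi_z(u)\|\le2\|\gamma(x+Su;z)\|+4\sqrt\nu\,\zeta_z(u,0)+9\nu\|u\|.$$
The first inequality and (24) prove (b). The second, with (24), Assumption 2 and (b), proves (c).

*Property (d).* Let $X=\|\nabla\phi(u)-\nabla\phi(u')\|$ and $\delta=\|u-u'\|$. Adding (23) in both directions and averaging gives
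$$\zeta(u,u')^2\le X\delta+3\nu\delta^2.$$
Lemma 13 with $c=0$ gives $\|S^\top G(x)^{1/2}\|_{\rm op}\le6\sqrt{\bar L}$. By (25) and (26),
$$X\le6\sqrt{\bar L(X\delta+3\nu\delta^2)}+3\nu(\|u\|+\|u'\|)\le\tfrac12X+32\bar L\delta+6\nu\|u\|.$$
Rearranging proves (d). $\square$
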